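# Most-Compliant Classes of Databases with Missing Values: An Elementary Complexity Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Toumani determined the complexity of computing, enumerating and counting the most-compliant classes of a database with missing values. We give a short proof of all five parts of their theorem. Its only external ingredient is Valiant's theorem on counting perfect matchings. The algorithms come from one exchange argument, and apply to convex-separable distances whose marginal costs can be compared in polynomial time. The #P-hardness results, under Turing reductions, come from one family of databases with three attributes. As in the original proof, those that involve the distance assume strict convexity, and equal cost functions for equally probable tuples.

## 1 Introduction

An observed database (DB) $D^\star$ may show the symbol $\mathsf{na}$ in place of some of its values. Each way of filling in these missing values produces a *possible world*, and worlds that are equal as multisets of tuples form a *class*. In the semantics of Bertossi and Toumani [2], a *Missingness Graph* (MG) supplies a probability distribution on complete tuples. The *most-compliant classes* (MC-classes) are those whose tuple frequencies are closest to that distribution.

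**Example 1.** Let $D^\star$ contain $(a,0)$, $(a,\mathsf{na})$ and $(\mathsf{na},1)$, with attribute domains $\{a,b\}$ and $\{0,1\}$. Suppose the four complete tuples are equally probable, and closeness is measured by the Kullback-Leibler (KL) divergence. The world $W=\langle (a,0),(a,0),(a,1)\rangle$ cannot be improved by revising one tuple, because a duplicate always remains. Revising the last two tuples together gives $\langle (a,0),(a,1),(b,1)\rangle$, which has no duplicates and is most compliant. ∎

The main result on this semantics is [2, Theorem 19]. For convex-separable distances, one MC-class can be found in polynomial time, and all of them can be listed with polynomial delay. For strictly convex ones, four related counting problems are #P-complete.

The proof in [2] uses convex-cost flows, and minimum-cost and maximum-flow algorithms. For hardness, it imports theorems on transversal matroids [4] and on 3-regular bipartite graphs [5]. It then needs a representation result, with one attribute per observed tuple, to turn its hard instances into observed DBs.

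We reprove the theorem without these tools. We keep two conventions of the original proof, stated in Remark 2: costs can be compared efficiently, and, for hardness, equally probable tuples have the same cost function. Our contributions are these:

1. We derive optimization, enumeration and membership of #P from one lemma, which says that chains of revisions as in Example 1 always suffice. The algorithms need only sorting and graph search.

2. We derive all four hardness results directly from counting bipartite perfect matchings, with one construction. This includes the counting argument that [2] delegates to [4].

3. Our hard instances are themselves observed DBs. They have a single ternary relation, independent uniform attributes, and values missing completely at random (MCAR).

The separate results of [2] on most-probable classes, query answering and recoverability are outside our scope.

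Section 2 fixes the setting. Sections 3 and 4 introduce the two objects used in the proof, and Section 5 states the theorem. Section 6 credits earlier work, and Section 7 concludes. The complete proof is in the Appendix.

## 2 Background and Preliminaries

**Blocks, Worlds and Classes.** An MG $\mathcal M$ is a Bayesian network over the attributes and the indicators of their missingness. It gives each complete tuple $t$ a probability $P^{\mathcal M}(t)$. Each of the $n$ tuples of $D^\star$, counting repetitions, has a nonempty *block* of completions. The blocks $B_1,\dots,B_n$ form a *block-independent probabilistic DB* (BID), whose *support* $\{t_1,\dots,t_m\}$ is their union. We write $[m]=\{1,\dots,m\}$, and identify $t_j$ with $j$.

A *world* is a map $W$ on $[n]$ with $W(i)\in B_i$. Its *class-vector* $\mathbf k$ has entries $k_j=|W^{-1}(j)|$. The *class* $C_{\mathbf k}$ consists of the worlds with vector $\mathbf k$, and $\mathbf k$ is *admissible* if there is such a world. Complexity is measured in the size of the BID, given together with the numbers $P^{\mathcal M}(t_j)$.

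The algorithms in [2] discard completions of probability zero. Our algorithms accept arbitrary nonempty blocks, and our hard instances have no such completions.

**Compliance.** A distance $d$ is *convex-separable* if its value on $C_{\mathbf k}$ has the form
$$F(\mathbf k)=\sum_{j=1}^m d_j(k_j),$$
where each $d_j$ is real-valued and its *marginal costs* $\Delta_j(x):=d_j(x)-d_j(x-1)$ are non-decreasing in $x\ge1$. It is *strictly* convex-separable if they are strictly increasing. The function $d_j$ may depend on $n$ and on $P^{\mathcal M}(t_j)$. The admissible vectors that minimize $F$ are the *MC-vectors*. Their classes and worlds are the *MC-classes* and *MC-worlds*.

**Remark 2 (conventions on distances).** The proofs in [2] use the following two conditions, which we make explicit.

**(E)** Two marginal costs can be compared in polynomial time.

**(S)** Within an instance, tuples with the same probability under $P^{\mathcal M}$ have the same function $d_j$.

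Condition (E) holds whenever the costs are polynomial-time computable rationals. It also holds for KL with rational probabilities, where $n\Delta_j(x)$ is the logarithm of a rational of polynomial length.

Condition (S) holds for all the distances named in [2], and is used only for hardness. It cannot be dropped there. For example, the strictly convex functions $d_j(x)=jx+2^{-x}$ satisfy $j-1<\Delta_j(x)<j$. They leave a single MC-world, in which every block chooses its tuple of least index. ∎

**Counting Complexity.** As usual, #P-hardness refers to polynomial-time Turing reductions. We use one published result.

**Valiant's Theorem [13].** *It is #P-hard to compute the number $\mathrm{pm}(G)$ of perfect matchings of a simple bipartite graph $G=(U\cup V,E)$ with $|U|=|V|$.*

We write $q=|U|$. We may assume that $G$ has no isolated vertex, since otherwise $\mathrm{pm}(G)=0$.

## 3 Worlds and Improving Paths

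We first formalize the chain of revisions in Example 1.

**Definition 3.** Let $W$ be a world with vector $\mathbf k$.

(a) The digraph $H_W$ on $[m]$ has an arc $j\to j'$ whenever some block $B_i$ has $W(i)=j$ and $j'\in B_i$.

(b) A simple path in $H_W$ from $a$ to $b\neq a$ is *improving* if $\Delta_b(k_b+1)<\Delta_a(k_a)$.

(c) To *shift* along such a path, take one witnessing block for each arc, and change its choice from the tail of the arc to the head. ∎

The arcs of a simple path have different tails, so their witnessing blocks are different. Hence a shift produces a world. It lowers $k_a$ by one, raises $k_b$ by one, and preserves the other entries. Therefore $F$ changes by
$$\Delta_b(k_b+1)-\Delta_a(k_a)<0. \tag{1}$$

**Example 4 (ex. 1 cont.).** The path $(a,0)\to(a,1)\to(b,1)$ in $H_W$ leads from a tuple used twice to an unused one. It is improving, and shifting along it gives the MC-world. ∎

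## 4 Graphs and Observed DBs

We encode a graph by giving incomplete tuples to its vertices and complete tuples to its non-edges.

**Definition 5.** Let $G$ be as in Section 2, let $N\geq1$, and let $r_v\ge0$ be an integer for each $v\in V$. The observed DB $D^\star(G,N,r)$ has one relation, with three attributes whose domains are $U$, $V$ and $[N]$. It contains:

(a) the tuple $(u,\mathsf{na},\mathsf{na})$, once for each $u\in U$;

(b) the tuple $(\mathsf{na},v,\mathsf{na})$, $r_v$ times for each $v\in V$;

(c) the tuple $(u,v,c)$, once for each $(u,v)\in (U\times V)\setminus E$ and each $c\in[N]$.

In its MG, the three attributes are uniform, their three missingness indicators are fair coins, and these six variables are independent. ∎

This MG is MCAR, and every observed tuple has positive probability. The support is all of $U\times V\times[N]$, and $P^{\mathcal M}$ is uniform on it. The BID has polynomial size when $N$ and the $r_v$ are polynomial in $q$.

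The blocks from (a) and (b) are the *vertex blocks*. For an edge $(u,v)$, the $N$ tuples $(u,v,c)$ are its *copies*. Every other tuple of the support already occurs in each world, because of (c). Consequently:

> (∗) A world is duplicate-free iff each vertex block chooses a copy of an edge incident to its vertex, and no copy is chosen twice.

**Example 6.** Let $G$ be a 4-cycle, with $N=2$ and all $r_v=1$. There are eight edge copies, and a duplicate-free class consists of four of them. Any four can be distributed among the vertex blocks, unless they are the copies of two adjacent edges. So there are $\binom84-4=66$ duplicate-free classes. ∎

## 5 Computing and Counting Most-Compliant Classes

The following is [2, Theorem 19], with its conventions spelled out and an additional restriction on the hard instances.

**Theorem 7.** Let $d$ be a convex-separable distance satisfying (E).

(a) **MCC**, the problem of computing one MC-vector, is in **FP**.

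(b) **#MCC**, the problem of counting the MC-vectors, is in **#P**. It is **#P-complete** if $d$ is strictly convex-separable and satisfies (S).

(c) **MCC-Enum**, the problem of listing the MC-vectors, is in **DelayP**, that is, solvable with polynomial delay.

(d) **#MCW**, the problem of counting the MC-worlds, is in **#P**. It is **#P-complete** under the conditions in (b).

(e) **#Class**, the problem of computing $|C_{\mathbf k}|$ for a given $\mathbf k$, is **#P-complete**. **#MCClass**, the problem of computing the size of an MC-class, is in **#P** when that class is selected in polynomial time, for instance by (a). Under the conditions in (b), it is **#P-hard** however the class is selected.

All the hardness results hold for one ternary relation with independent uniform attributes and MCAR missingness, the attribute domains being part of the input. ∎

For (a), we shift along improving paths until none is left. Only the order of the marginal costs matters, so we can replace them by small integers, which bounds the number of shifts. Adding a convex penalty turns the same algorithm into a test for prefixes of MC-vectors. This test gives (c).

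For hardness, the MC-worlds of $D^\star(G,N,r)$ are its duplicate-free worlds, if there are any. With $r_v=1$, the number of MC-classes is a polynomial in $N$ from which $\mathrm{pm}(G)$ can be read off. With $N=1$ and $r_v=\deg(v)-1$, the duplicate-free worlds lie in one class, and their number is a known multiple of $\mathrm{pm}(G)$.

## 6 Related Work

The semantics was introduced by Bertossi, Toumani and Buron [3], and Theorem 7 is due to Bertossi and Toumani [2]. We retain three ideas from their proof: searching the tree of prefixes, using a uniform distribution to penalize duplicates, and absorbing unmatched edges with additional blocks.

Improving paths are the cost-reducing paths that Harvey, Ladner, Lovász and Tamir [8] use for semi-matchings, here with a separate cost for each tuple. Lemma 8 below is a special case of the local optimality criterion for separable convex functions on polymatroid bases [7, 11]. We prove it directly, by the customary choice of a nearest optimum. The dependence on the order of the costs alone is familiar from greedy algorithms.

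Counting bases was shown to be #P-hard for transversal matroids by Colbourn, Provan and Vertigan [4], and for bicircular matroids by Giménez and Noy [6]. The classes counted in Appendix A.2 correspond to the bases of a bicircular matroid, so the hardness of that count is known. Arenas, Barceló and Monet [1] used these matroids for counting problems on incomplete DBs.

Replicating edges and interpolating is a standard technique [9]. The closest precedent for Appendix A.2 is Vertigan's reduction from perfect matchings to bases of represented matroids, presented by Knapp and Noble [10, Appendix A]; see also Snook [12]. It too groups bases by a pattern on the original graph, and isolates the perfect matchings by solving a linear system. In our setting, this scheme needs no matrix gadget and no analysis of linear independence. It reduces to identity (2) below.

## 7 Conclusions

Under the conventions of Remark 2, the complexity classification of the MC-problems follows from an exchange argument, two direct counts and Valiant's theorem. The proof also shows that hardness requires neither a growing schema nor dependencies among the attributes. Overlapping patterns of missing values in three attributes, with growing domains, are enough.

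## A Appendix: Proof of Theorem 7

### A.1 MCC is in FP

**Lemma 8.** For a convex-separable distance, $W$ is an MC-world iff $H_W$ has no improving path.

**Proof:** By (1), an MC-world has no improving path.

Suppose $W$ is not an MC-world. Choose an MC-world $W'$ that differs from $W$ on as few blocks as possible, and let $\mathbf k,\mathbf k'$ be the vectors of $W,W'$. For each block $B_i$ on which they differ, draw an arc $W(i)\to W'(i)$. These are arcs of $H_W$, possibly repeated. At each node $j$, the out-degree minus the in-degree is $k_j-k'_j$.

The two vectors are different and have the same sum, so $k_a>k'_a$ for some $a$. Starting at $a$, follow unused drawn arcs for as long as possible. The walk cannot stop at $a$, which has more outgoing than incoming arcs. So it stops at some $b\ne a$, having used all the arcs out of $b$, and one more than that number into $b$. Thus $k_b<k'_b$.

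In $W'$, restore the choice of $W$ on every block used by the walk. This raises $k'_a$ by one, lowers $k'_b$ by one, and preserves the other entries. The new world is closer to $W$, so it is not an MC-world. Hence $\Delta_a(k'_a+1)-\Delta_b(k'_b)>0$. By convexity,
$$\Delta_b(k_b+1)\ \le\ \Delta_b(k'_b)\ <\ \Delta_a(k'_a+1)\ \le\ \Delta_a(k_a).$$
Therefore a simple path from $a$ to $b$ within the walk is improving. ∎

**Small Costs.** Using (E), sort the $mn$ numbers $\Delta_j(x)$, for $j\in[m]$ and $x\in[n]$. Replace each by its rank in $[mn]$, giving equal numbers equal ranks, and redefine $d_j(x):=\Delta_j(1)+\dots+\Delta_j(x)$. This preserves convexity and improving paths. By Lemma 8, it also preserves the MC-worlds. Every world now has an integer cost between $0$ and $mn^2$.

**Algorithm.** Start with any world, and shift along an improving path as long as there is one. Such a path is found by checking reachability in $H_W$ for the pairs $a,b$ that satisfy the inequality in Definition 3(b). Each shift lowers the cost by at least one, so there are at most $mn^2$ shifts. By Lemma 8, the final world is an MC-world. This proves (a). ∎

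**Corollary 9.** For a convex-separable distance satisfying (E), one can decide in polynomial time whether a given $\mathbf h\in\{0,\dots,n\}^l$, with $l\le m$, is a prefix of an MC-vector.

**Proof:** Pass to the small integer costs above, and put
$$F_{\mathbf h}(\mathbf k):=F(\mathbf k)+\sum_{j\le l}|k_j-h_j|.$$
This function is again convex-separable. So the algorithm minimizes both $F$ and $F_{\mathbf h}$ over the admissible vectors. The two minima are equal iff some minimizer of $F$ has penalty zero, that is, begins with $\mathbf h$. ∎

### A.2 #P-Completeness of #MCC

*Membership.* Corollary 9, with $l=m$, recognizes the MC-vectors in polynomial time.

*Hardness.* We first identify the MC-worlds of our instances.

**Lemma 10.** Let $d$ be strictly convex-separable and satisfy (S). If $D^\star(G,N,r)$ has a duplicate-free world, then its MC-worlds are exactly its duplicate-free worlds.

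**Proof:** Since $P^{\mathcal M}$ is uniform, all the $d_j$ equal one function $\delta$, with marginal costs $\Delta$. Convexity and $\Delta(1)<\Delta(2)$ give $\delta(x)\ge\delta(0)+x\Delta(1)$, with equality iff $x\in\{0,1\}$. Summing over the support gives $F(\mathbf k)\ge m\delta(0)+n\Delta(1)$, with equality iff every $k_j\le1$. ∎

Take $N\ge2$ and all $r_v=1$. A duplicate-free world exists: each vertex picks an incident edge, and takes its first copy if the vertex is in $U$, and its second copy otherwise. By Lemma 10, #MCC returns the number $Z(N)$ of duplicate-free classes.

Call $\mathbf x\in\{0,1,2\}^E$ a *profile* if the $2q$ vertices can each pick one incident edge so that every edge $e$ is picked exactly $x_e$ times. Let $c_i$ be the number of profiles with exactly $i$ entries equal to $2$. These numbers do not depend on $N$.

The entries of a profile sum to $2q$. So a profile counted by $c_q$ consists of $q$ edges, each picked by both of its endpoints. These edges form a perfect matching, and every perfect matching gives one such profile. Hence $c_q=\mathrm{pm}(G)$.

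A duplicate-free class is specified by the sets $S_e\subseteq[N]$ of copies that it contains, for $e\in E$. By (∗), a family $(S_e)_{e\in E}$ occurs iff $(|S_e|)_{e\in E}$ is a profile. Indeed, forgetting the copy numbers in a world gives a profile. Conversely, the copies in $S_e$ can be handed to the $|S_e|$ vertices that pick $e$.

A profile with $i$ entries equal to $2$ has $2q-2i$ entries equal to $1$. Therefore
$$Z(N)=\sum_{i=0}^q c_i\binom N2^{i}N^{2q-2i}
=N^{2q}\sum_{i=0}^q c_i\left(\frac{N-1}{2N}\right)^{i}. \tag{2}$$

The points $(N-1)/(2N)$, for $N=2,\dots,q+2$, are distinct. So $q+1$ calls to #MCC determine the polynomial $\sum_i c_iy^i$, by interpolation over the rationals in polynomial time. Its coefficient $c_q$ is $\mathrm{pm}(G)$. This proves (b). ∎

**Example 11 (ex. 6 cont.).** For the 4-cycle, $(c_0,c_1,c_2)=(1,12,2)$. Identity (2) gives $Z(2)=16+48+2=66$. ∎

### A.3 MCC-Enum is in DelayP

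Search the tree of prefixes of MC-vectors depth-first, starting from the empty prefix. The children of a prefix are found by appending each of $0,\dots,n$ and applying Corollary 9. Output each prefix of length $m$.

Every MC-vector is output exactly once, and every visited prefix leads to an output. Before the first output, between two outputs, and after the last one, the search climbs at most $m$ levels and descends at most $m$ levels. It thus performs $O(mn)$ polynomial-time tests in each of these intervals. This proves (c). ∎

### A.4 #P-Completeness of #MCW, #Class and #MCClass

*Membership.* Each problem counts the worlds that pass a polynomial-time test. For #MCW, the test is Lemma 8. For the other two, it compares the vector of the world with the given or selected vector.

*Hardness.* Take $N=1$ and $r_v=\deg(v)-1$. The number of blocks is
$$n=q+(|E|-q)+(q^2-|E|)=q^2=m.$$
So the duplicate-free worlds are exactly those with vector $\mathbf 1=\langle1,\dots,1\rangle$.

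In such a world, every edge is chosen once. By (∗), the blocks of $v\in V$ take all but one of the edges at $v$, and the remaining edge is taken by the block of its endpoint in $U$. Thus the blocks of $U$ choose a perfect matching. Conversely, given a perfect matching, the unmatched edges at each $v$ can be assigned to its blocks in $(\deg(v)-1)!$ ways. Hence
$$|C_{\mathbf 1}|=\mathrm{pm}(G)\cdot\prod_{v\in V}(\deg(v)-1)!. \tag{3}$$

Run the algorithm of A.1 on this instance, with the costs $d_j(x)=x^2$. If the resulting world has a duplicate, then $C_{\mathbf 1}$ is empty by Lemma 10, and $\mathrm{pm}(G)=0$ by (3).

Otherwise, $\mathbf 1$ is admissible, and #Class on $\mathbf 1$ returns the number in (3). If $d$ satisfies the conditions in (b), then $C_{\mathbf 1}$ is the only MC-class by Lemma 10, so #MCW and #MCClass return that same number. In each case, one call and one division give $\mathrm{pm}(G)$. This proves (d) and (e).

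Both reductions use only the DBs of Definition 5, which proves the last assertion of Theorem 7. ∎
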